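# A Short Proof of Convergence and Moment Matching for the Higher Order Unscented Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher order unscented transform (HOUT) of Easley and Berry is a quadrature rule that reproduces a given mean and positive definite covariance exactly, and given skewness and kurtosis tensors up to a tolerance. It rests on the linear convergence of a greedy rank-1 decomposition, which they obtain for orders three and four through a long case analysis. We replace that analysis with one Gaussian average. For a real symmetric tensor of any order $k$ and dimension $d$, removing the rank-1 term of a unit eigenpair with largest absolute eigenvalue multiplies the squared Frobenius norm by at most
$$1-\frac{k!}{d(d+2)\cdots(d+2k-2)}.$$
For $d\ge2$ this is at most $1-d^{-k}$, which is their rate with the best constant their hypothesis allows, now without the hypothesis. The proof uses neither polarization nor Banach's theorem on symmetric multilinear forms. Their eigenvalue inequalities follow with better constants, and the moment equations of the HOUT follow from one identity for a pair of nodes.

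## 1. Introduction

Many computations in uncertainty quantification require the expectation of a function $f$ of a random vector $X\in\mathbb R^d$ when only a few moments of $X$ are available. The unscented transform [10] uses a quadrature rule
$$\mathbb E[f(X)]\approx\sum_i w_if(\sigma_i)$$
whose nodes, called $\sigma$-points, have the same weighted mean and covariance as $X$. Easley and Berry [4] extended this construction to the skewness and kurtosis. Their Higher Order Unscented Transform (HOUT) places nodes along the vectors of approximate rank-1 decompositions of these two tensors. The decompositions are found by repeatedly subtracting a best rank-1 approximation, as suggested in [12].

The guarantee for the HOUT has two parts. The first is linear convergence of the subtraction process. Theorem 3.1 of [4] gives the rate $\sqrt{1-c^2/d^k}$ for symmetric tensors of order $k$, assuming that the largest absolute eigenvalue of each residual $T$ satisfies
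$$\lambda_{\rm maxabs}(T)\ge c\,|T_{i_1\dots i_k}|\quad\text{for all } i_1,\dots,i_k,\tag{1.1}$$
for some $c\in(0,1]$. Lemma 3.2 of [4] verifies (1.1) for $k=3$ and $k=4$ by treating eight patterns of indices separately, and this is where the difficulty lies. The second part, Theorem 4.2 and Corollary 4.3 of [4], computes the moments of the nodes. We prove both parts from first principles.

Other routes to the first part are known. Qi [15] showed that the least ratio of spectral norm to Frobenius norm controls the greedy process, and bounded this ratio for symmetric 3-tensors. The polarization identity (see [17]) gives (1.1) quickly, but only with $c=k!/k^k$. The value $c=1$, conjectured in [11], follows from Banach's theorem [1] that a symmetric multilinear form attains its norm on the diagonal. That theorem also gives the rate $\sqrt{1-d^{1-k}}$; see [18, 13]. It requires a separate argument of its own, and the short ones select and then modify a maximizing $k$-tuple of unit vectors [3, 14, 5]. All of these routes pass from the polynomial $p_T(x)=\langle T,x^{\otimes k}\rangle$ to the multilinear form of $T$.

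We work with the polynomial alone. If $g$ is a standard Gaussian vector, then $\mathbb E[p_T(g)^2]$ is a sum of squares that contains $k!$ copies of $\|T\|_F^2$. Hence
$$k!\,\|T\|_F^2\;\le\;\mathbb E[p_T(g)^2]\;\le\;\lambda_{\rm maxabs}(T)^2\,\mathbb E\|g\|^{2k}.\tag{1.2}$$
This line and the Pythagorean theorem prove convergence in every order, at least as fast as the rate of [4] with $c=1$. No entry of $T$ has to be estimated.

The ingredients of (1.2) are not new. The first inequality is a standard fact about the top component of a Wiener chaos expansion [9], and related bounds for other measures appear in [6]. Barvinok [2] estimates the maximum of a polynomial on the sphere by its moments. The closest work is that of Kozhasov and Tonelli-Cueto [13], whose Lemma 2.1 is the case of equality for harmonic polynomials. They use it for an upper bound on the ratio of norms, and their lower bound does not imply (1.2). Our contribution is the observation that (1.2) can replace the whole eigenvalue analysis of [4].

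Section 2 collects the facts we need about tensors and Gaussian moments, with proofs. Section 3 proves the convergence theorem and recovers (1.1) from it. Section 4 proves the moment equations of the HOUT, and Section 5 concludes.

## 2. Background

We fix tensor notation in Section 2.1, recall eigenvectors in Section 2.2, and record two Gaussian formulas in Section 2.3. Throughout, $d,k\ge1$ and all tensors are real.

### 2.1. Tensors and Tensor Norms

A *$k$-tensor* of dimension $d$ is an array $T=(T_{i_1\dots i_k})$ with indices in $\{1,\dots,d\}$. It is *symmetric* if reordering the indices leaves each entry unchanged. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\|\cdot\|_F$ for its norm. The tensor $v^{\otimes k}$ has entries $v_{i_1}\cdots v_{i_k}$, so $\|v^{\otimes k}\|_F=\|v\|^k$. Each $T$ defines a homogeneous polynomial
$$p_T(x)=\langle T,x^{\otimes k}\rangle=\sum_{i_1,\dots,i_k}T_{i_1\dots i_k}x_{i_1}\cdots x_{i_k}.$$

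### 2.2. Tensor Eigenvectors

Let $T$ be symmetric, and let $Tv^{k-1}$ be the vector obtained by contracting $k-1$ of its indices with $v$. An *eigenpair* $(\lambda,v)$ satisfies $Tv^{k-1}=\lambda v$ and $\|v\|=1$. Taking the inner product with $v$ shows that $\lambda=p_T(v)$.

Since $\nabla p_T(v)=k\,Tv^{k-1}$, a maximizer of $|p_T|$ on the unit sphere is an eigenvector, by Lagrange multipliers. The largest absolute value of an eigenvalue is therefore
$$\lambda_{\rm maxabs}(T)=\max_{\|v\|=1}|p_T(v)|.\tag{2.1}$$
We call an eigenpair *dominant* if $|\lambda|=\lambda_{\rm maxabs}(T)$.

For any unit vector $v$, the tensor $p_T(v)v^{\otimes k}$ is the orthogonal projection of $T$ onto the line through $v^{\otimes k}$. Thus
$$\|T-p_T(v)v^{\otimes k}\|_F^2=\|T\|_F^2-p_T(v)^2.\tag{2.2}$$

### 2.3. Gaussian Moments

Let $g\in\mathbb R^d$ have independent standard normal entries. A *pairing* of $\{1,\dots,2k\}$ is a partition into two-element sets. We use Isserlis' formula [8] and the chi-square moments:
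$$\mathbb E[g_{i_1}\cdots g_{i_{2k}}]=\sum_{\text{pairings }\pi}\ \prod_{\{a,b\}\in\pi}\mathbf 1[i_a=i_b],\tag{2.3}$$
$$\mathbb E\|g\|^{2k}=d(d+2)\cdots(d+2k-2).\tag{2.4}$$

Both follow by induction from the integration by parts $\mathbb E[g_iF(g)]=\mathbb E[\partial_iF(g)]$, valid for polynomials $F$. For (2.3), take $i=i_1$ and $F(x)=x_{i_2}\cdots x_{i_{2k}}$; the product rule chooses the partner of position $1$. For (2.4), take $F(x)=x_i\|x\|^{2j}$ and sum over $i$ to get $\mathbb E\|g\|^{2j+2}=(d+2j)\,\mathbb E\|g\|^{2j}$.

## 3. Approximate Rank-1 Decomposition

In this section we prove that the greedy process converges linearly. As in [4], each step uses a dominant eigenpair. The rate is expressed through the number
$$D(d,k)=\frac{d(d+2)\cdots(d+2k-2)}{k!}=\prod_{j=0}^{k-1}\frac{d+2j}{j+1}\ \ge1.$$

**Theorem 3.1.** *Every symmetric $k$-tensor $T$ of dimension $d$ satisfies*
$$\|T\|_F^2\le D(d,k)\,\lambda_{\rm maxabs}(T)^2.\tag{3.1}$$
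*Set $T_0=T$ and $T_{\ell+1}=T_\ell-\lambda_\ell v_\ell^{\otimes k}$, where $(\lambda_\ell,v_\ell)$ is a dominant eigenpair of $T_\ell$. Then, with $r=\sqrt{1-1/D(d,k)}<1$, we have for all $\ell,L\ge0$*
$$\|T_{\ell+1}\|_F\le r\|T_\ell\|_F\qquad\text{and}\qquad\Big\|T-\sum_{\ell=0}^{L-1}\lambda_\ell v_\ell^{\otimes k}\Big\|_F\le r^L\|T\|_F.\tag{3.2}$$
*In particular, (3.2) holds with $r=\sqrt{1-c^2/d^k}$ for every $c\in(0,1]$.*

*Proof.* By (2.3),
$$\mathbb E[p_T(g)^2]=\sum_\pi\ \sum_{i_1,\dots,i_{2k}}T_{i_1\dots i_k}\,T_{i_{k+1}\dots i_{2k}}\prod_{\{a,b\}\in\pi}\mathbf 1[i_a=i_b].$$
Suppose that $\pi$ has $j$ pairs within the first copy of $T$. Then $k-2j$ pairs join the two copies, which leaves $j$ pairs within the second copy. Since $T$ is symmetric, the inner sum equals
$$\sum_{n_1,\dots,n_{k-2j}}\Big(\sum_{m_1,\dots,m_j}T_{m_1m_1\dots m_jm_j\,n_1\dots n_{k-2j}}\Big)^2\ \ge\ 0.$$
There are $k!$ pairings with $j=0$, and each contributes $\|T\|_F^2$. Therefore
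$$k!\,\|T\|_F^2\le\mathbb E[p_T(g)^2].\tag{3.3}$$
By (2.1) and homogeneity, $p_T(g)^2\le\lambda_{\rm maxabs}(T)^2\|g\|^{2k}$. Taking expectations and using (2.4) gives (3.1).

Each $T_\ell$ is symmetric, so (2.2) and (3.1) give
$$\|T_{\ell+1}\|_F^2=\|T_\ell\|_F^2-\lambda_\ell^2\le r^2\|T_\ell\|_F^2,$$
and (3.2) follows by iteration. Finally, if $d\ge2$, every factor $(d+2j)/(j+1)$ is at most $d$, so $D(d,k)\le d^k\le d^k/c^2$. If $d=1$, then $T_1=0$. $\square$

The last assertion is the conclusion of [4, Theorem 3.1], with hypothesis (1.1) removed. For $k=3$ and $k=4$, the constants proved in [4] give $1/(1-r^2)\approx27d^3$ and $2898d^4$. Theorem 3.1 replaces these with $d(d+2)(d+4)/6$ and $d(d+2)(d+4)(d+6)/24$.

We have no further need of (1.1), but it is now an easy consequence.

**Lemma 3.2.** *Inequality (1.1) holds for every symmetric $k$-tensor with $c=D(k,k)^{-1/2}$.*

*Proof.* Restrict $T$ to the $m\le k$ distinct coordinates among $i_1,\dots,i_k$, and call the result $T'$. By (2.1), $\lambda_{\rm maxabs}(T')\le\lambda_{\rm maxabs}(T)$. Then (3.1) gives
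$$T_{i_1\dots i_k}^2\le\|T'\|_F^2\le D(m,k)\,\lambda_{\rm maxabs}(T')^2\le D(k,k)\,\lambda_{\rm maxabs}(T)^2.\qquad\square$$

For $k=3$ the constant is $\sqrt{2/35}\approx0.239$, and for $k=4$ it is $1/\sqrt{80}\approx0.112$. These exceed the constants $2/(3+4\sqrt2+\sqrt3)\approx0.193$ and $6/323\approx0.019$ of [4, Lemma 3.2].

The next two remarks are not used in the rest of the paper.

**Remark 3.3.** A random direction gives the same rate in mean square. The vector $v=g/\|g\|$ is uniform on the sphere and independent of $\|g\|$, so (3.3) and (2.4) give $\mathbb E[p_T(v)^2]\ge\|T\|_F^2/D(d,k)$. Choose the $v_\ell$ independently and uniformly, and set $\lambda_\ell=p_{T_\ell}(v_\ell)$. Conditioning on the earlier steps in (2.2) yields
$$\mathbb E\|T_L\|_F^2\le\big(1-1/D(d,k)\big)^L\|T\|_F^2.$$
This is the mechanism of the randomized Kaczmarz method [16]. It avoids computing dominant eigenpairs, which is NP-hard in general [7].

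**Remark 3.4.** The constant in (3.1) is not sharp. For $k\ge3$ and $d\ge2$, [13, Theorem 1.2] shows that the optimal constant lies between $D(d,k)/(36\,d\ln k)$ and $\min\{D(2d,k),\,d^{k-1}\}$. Thus (3.1) improves the bound $D(2d,k)$ and is within a factor $36\,d\ln k$ of optimal. For fixed $k$ and large $d$, the bound $d^{k-1}$ is better.

Combining our argument with Banach's theorem gives a constant no larger than any of these upper bounds. That theorem states that $|\langle T,x_1\otimes\cdots\otimes x_k\rangle|\le\lambda_{\rm maxabs}(T)$ for unit vectors $x_1,\dots,x_k$. It implies $\|Tg^{k-1}\|\le\lambda_{\rm maxabs}(T)\|g\|^{k-1}$. Applying (3.3) to the $d$ slices of $T$ and summing gives
$$(k-1)!\,\|T\|_F^2\le\mathbb E\|Tg^{k-1}\|^2\le\lambda_{\rm maxabs}(T)^2\,\mathbb E\|g\|^{2k-2},$$
which is (3.1) with the constant $D(d,k-1)\le d^{k-1}$.

## 4. Higher Order Unscented Transform

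We now turn to the moment equations. The nodes and weights are exactly those of [4, Definition 4.1]. Our proof is a condensed form of the parity computation in [4, Appendix B]: grouping the nodes in pairs lets one identity handle the total weight and all four moments.

Fix $\mu\in\mathbb R^d$, a symmetric positive definite matrix $C$, a symmetric 3-tensor $S$, a symmetric 4-tensor $K$, and $\tau>0$. Suppose that vectors $\tilde v_i,\tilde u_i$ and signs $s_i\in\{-1,1\}$ satisfy
$$\Big\|S-\sum_{i=1}^J\tilde v_i^{\otimes3}\Big\|_F\le\frac\tau2,\qquad\Big\|K-\sum_{i=1}^Ls_i\tilde u_i^{\otimes4}\Big\|_F\le\frac\tau2.\tag{4.1}$$
For parameters $\alpha,\beta,\gamma,\delta>0$, put
$$\hat\mu=-\gamma^{-2}\sum_{i=1}^J\tilde v_i,\qquad\hat C=C-\delta^{-2}\sum_{i=1}^Ls_i\tilde u_i^{\otimes2}.$$
We take $\delta$ large enough that $\hat C$ is positive definite. Let $c_1,\dots,c_d$ be the columns of the symmetric square root of $\hat C$. Then $\sum_ic_i^{\otimes2}=\hat C$, and we set $\bar C=\sum_ic_i^{\otimes4}$.

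**Definition 4.1.** A *pair* with order $m$, step $h$, direction $a$ and sign $s$ consists of the nodes $\mu\pm ha$ with respective weights $s(\pm1)^m/(2h^m)$. The *4-moment $\sigma$-points* are the node $\mu$, with weight $w_*=1-d\beta^{-2}-\delta^{-4}\sum_is_i$, together with one pair for each direction in the following table.

| Order $m$ | Step $h$ | Directions $a$ | Sign $s$ |
|---|---|---|---|
| 1 | $\alpha$ | $\hat\mu$ | $1$ |
| 2 | $\beta$ | $c_1,\dots,c_d$ | $1$ |
| 3 | $\gamma$ | $\tilde v_1,\dots,\tilde v_J$ | $1$ |
| 4 | $\delta$ | $\tilde u_1,\dots,\tilde u_L$ | $s_1,\dots,s_L$ |

Write $M_n=\sum_iw_i(\sigma_i-\mu)^{\otimes n}$, where the sum runs over all $2(d+J+L)+3$ nodes and $x^{\otimes0}=1$.

**Theorem 4.2.** *The 4-moment $\sigma$-points satisfy $\sum_iw_i=1$, $\sum_iw_i\sigma_i=\mu$, $M_2=C$, and*
$$\|M_3-S\|_F\le\frac\tau2+\alpha^2\|\hat\mu^{\otimes3}\|_F,\qquad\|M_4-K\|_F\le\frac\tau2+\beta^2\|\bar C\|_F.$$

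*Proof.* A pair of order $m$ contributes to $M_n$ the amount
$$\frac{s}{2h^m}\Big((ha)^{\otimes n}+(-1)^m(-ha)^{\otimes n}\Big)=\begin{cases}s\,h^{n-m}a^{\otimes n}&\text{if }n-m\text{ is even},\\0&\text{otherwise}.\end{cases}$$
The central node contributes only to $M_0$. Reading from the table,
$$\begin{aligned}
M_0&=w_*+d\beta^{-2}+\delta^{-4}\textstyle\sum_is_i=1,\\
M_1&=\hat\mu+\gamma^{-2}\textstyle\sum_i\tilde v_i=0,\\
M_2&=\hat C+\delta^{-2}\textstyle\sum_is_i\tilde u_i^{\otimes2}=C,\\
M_3&=\alpha^2\hat\mu^{\otimes3}+\textstyle\sum_i\tilde v_i^{\otimes3},\\
M_4&=\beta^2\bar C+\textstyle\sum_is_i\tilde u_i^{\otimes4}.
\end{aligned}$$
The first two lines give the total weight and the mean. The last two give the error bounds, by (4.1) and the triangle inequality. $\square$

Together, Theorems 3.1 and 4.2 give the complete guarantee for the HOUT. Below, $\ln_+t=\ln\max\{t,1\}$.

**Corollary 4.3.** *For any $\mu,C,S,K,\tau$ as above, the process of Theorem 3.1 produces decompositions (4.1) with*
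$$J\le\Big\lceil2D(d,3)\ln_+\frac{2\|S\|_F}{\tau}\Big\rceil,\qquad L\le\Big\lceil2D(d,4)\ln_+\frac{2\|K\|_F}{\tau}\Big\rceil.$$
*If $\alpha^2\|\hat\mu^{\otimes3}\|_F<\tau/2$ and $\beta^2\|\bar C\|_F<\tau/2$, then $\|M_3-S\|_F<\tau$ and $\|M_4-K\|_F<\tau$. If moreover $X$ has mean $\mu$ and central moments $C,S,K$, then every polynomial $q(x)=\sum_{n=0}^4\langle A_n,(x-\mu)^{\otimes n}\rangle$ satisfies*
$$\Big|\mathbb E[q(X)]-\sum_iw_iq(\sigma_i)\Big|\le\tau\big(\|A_3\|_F+\|A_4\|_F\big).$$

*Proof.* The bounds on $J$ and $L$ follow from (3.2) and $r\le e^{-1/(2D(d,k))}$. The terms take the form required in (4.1) because $\lambda v^{\otimes3}=(\sqrt[3]\lambda\,v)^{\otimes3}$ and $\lambda v^{\otimes4}=\operatorname{sign}(\lambda)\,(|\lambda|^{1/4}v)^{\otimes4}$. Theorem 4.2 gives the bounds on $M_3$ and $M_4$. It also shows that the quadrature error is $\langle A_3,S-M_3\rangle+\langle A_4,K-M_4\rangle$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

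The conditions on $\alpha$ and $\beta$ can always be met, since $\hat\mu$ and $\bar C$ do not depend on them.

## 5. Conclusions and Future Directions

The analysis of the HOUT reduces to two short computations: the second moment of a polynomial at a Gaussian vector, and the moments of a pair of nodes. The first shows that an average direction already removes a fixed fraction of the squared residual, so a dominant eigenvector does as well.

Two questions are left untouched. One is the exact worst-case rate of the greedy process, which our bounds do not determine. The other is conditioning. As noted in [4], the weights are signed and grow as $\tau$ decreases, and the constructions here do not change this.
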